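# Exponent Thresholds for Sparse Solutions of Constrained $L_p$-$L_q$ Problems with Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how small $p$ must be when a sparsest vector satisfying $\|Ax-b\|_q\le\sigma$ is sought by minimizing $\|x\|_p^p$. We fix $q$ and take the worst case over integer data with $m$ rows and absolute values at most $H$, for large $m$ and $H$. We show that the threshold below which all minimizers are sparsest has order $1/(m^2\ln(mH))$ for $q\in\{1,2,\infty\}$, but equals $2^{-\Theta(m)}/\ln H$ for every other rational $q>1$. We then consider the threshold below which the supports of the minimizers stop changing. It can be as small as $H^{-cm^2}$ for $q\in\{1,\infty\}$, and as small as $H^{-2^{cm}}$ for every real $1<q<\infty$, including $q=2$. Among instances in which only one sparsest support attains the least product of nonzero magnitudes, these two bounds are optimal up to the constant $c$, the first when $H\ge m$ and the second when $q$ is rational. We also show by an example that the estimate of the first threshold given by Yang, Chen and Xiang needs correction.

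*MSC:* Primary 90C26; secondary 90C31, 90C60.

## 1. Introduction

In this paper, we study the dependence on the exponent $p$ of the constrained $L_p$-$L_q$ problem

$$\min_{x\in\mathbb R^n}\ \|x\|_p^p\quad\text{s.t.}\quad\|Ax-b\|_q\le\sigma. \tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\sigma\ge0$, $0\le p<1$ and $1\le q\le\infty$. For $p=0$, the objective counts the nonzero entries. As in [13], the problem is assumed to be feasible, with $\|b\|_q>\sigma$. We write $\mathrm{SOL}(p)$ for its solution set. The elements of $\mathrm{SOL}(0)$ are the *sparsest solutions*, their supports are the *sparsest supports*, and $s$ is the common size of these supports. We define the *equivalence threshold* and the *stabilization threshold* by

$$p^*:=\sup\{t\in[0,1]:\ \mathrm{SOL}(p)\subseteq\mathrm{SOL}(0)\text{ for all }p\in(0,t)\},$$

$$\hat p:=\sup\{t\in[0,1]:\ \{\operatorname{supp}x:x\in\mathrm{SOL}(p)\}\text{ is the same for all }p\in(0,t)\}.$$

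Admissible exponents have been studied under restricted isometry, null space and uniqueness assumptions [3, 4, 12]. Without such assumptions, Fung and Mangasarian [5] proved equivalence for small $p$ on bounded polyhedra. Peng, Yue and Li [9] treated linear equations, and You, Huang and Wang [14] treated finite unions of polytopes. For (1.1) with $q\in\{1,\infty\}$, Yang, Chen and Xiang [13] proved that $p^*>0$ and that $\mathrm{SOL}(p)$ is constant on some interval $(0,\bar p]$. Any such $\bar p$ is at most $\hat p$. They also stated an estimate of $p^*$ in terms of extreme points and the spectrum of $A^\top A$, and raised the problem of improving it. They did not estimate $\bar p$.

For real data of fixed dimensions, both thresholds can be arbitrarily small. We therefore consider the class $\mathcal I(m,H)$ of instances with $m$ rows and any number of columns, in which $\sigma$ and all entries of $A$ and $b$ are integers of absolute value at most $H$. For a sparsest support $J$, put

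$$\pi_J:=\min\Big\{\prod_{i\in J}|x_i|:\ x\text{ is feasible and }\operatorname{supp}x=J\Big\}.$$

Call an instance *tie-free* if exactly one $J$ minimizes $\pi_J$. Let $P_q(m,H)$ be the infimum of $p^*$ over $\mathcal I(m,H)$, and let $S_q(m,H)$ be the infimum of $\hat p$ over its tie-free members. For fixed $q$ and all sufficiently large $m$ and $H$, we prove the following, with positive constants $c,C$ depending only on $q$.

- **(i)** For $q\in\{1,2,\infty\}$, $P_q(m,H)$ has order $1/(m^2\ln(mH))$.
- **(ii)** For every other rational $q>1$, $\ 2^{-Cm}/\ln H\le P_q(m,H)\le2^{-cm}/\ln H$.
- **(iii)** For $q\in\{1,\infty\}$, $\ (mH)^{-Cm^2}\le S_q(m,H)\le H^{-cm^2}$.
- **(iv)** For every real $1<q<\infty$, $\ S_q(m,H)\le H^{-2^{cm}}$. If $q$ is rational, also $S_q(m,H)\ge H^{-2^{Cm}}$.

Thus, for $q$ rational or infinite, an estimate of $p^*$ that is inverse polynomial in the input length exists exactly for the three classical norms. The exponent $\bar p$ of [13] has no such estimate. For $q=2$, an inverse polynomial exponent guarantees a sparsest solution, but the selected support can still change at a doubly exponentially small exponent.

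The examples for (ii) and (iv) use repeated squaring, an idea familiar from Khachiyan's example in convex programming; see [2, 10]. The difficulty is that (1.1) has just one norm constraint, so the squaring relations cannot be imposed and must arise from optimality conditions. The convexity argument in Appendix A is modeled on the classical proof of Hilbert's identity [7]. The final comparison in Proposition 2.1 comes from [9, 13], and the expansion at $p=0$ in Section 3 follows [13, Lemma 2.4].

We prove (i) and (ii) in Section 2, which ends with a counterexample to the estimate in [13]. We prove (iii) and (iv) in Section 3 and conclude in Section 4. Two supporting lemmas are proved in the appendices.

**Notation and Preliminaries.** The constants $c,C$, and those implied by $O(\cdot)$, depend only on $q$ and may change between occurrences. We take $H\ge2$ and pad examples with zero rows when necessary. For an index set $J$, let $A_J$ be the corresponding column submatrix, and put

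$$\mathcal F_J:=\{z:\|A_Jz-b\|_q\le\sigma\},\qquad d_J:=\min_z\|A_Jz-b\|_q,\qquad d_\emptyset:=\|b\|_q.$$

For an instance in $\mathcal I(m,H)$, let

$$E:=(2mH)^{m+1},\qquad \gamma:=\min\big(\{1\}\cup\{d_J-\sigma:\ d_J>\sigma\}\big).$$

We use five known facts.

**(F1)** If $0\le p<1$ and $x\in\mathrm{SOL}(p)$ has support $J$, then $A_J$ has full column rank. If also $p>0$ and $q\in\{1,\infty\}$, then $x_J$ is a vertex of $\mathcal F_J$ [13, Theorem 2.1, Lemma 2.2 and Remark 2.2].

**(F2)** Let $1<q<\infty$ and $\kappa:=\max\{2,q\}$. If $R>0$ and $\|u\|_q,\|v\|_q\le R$, then $\|(u+v)/2\|_q\le R-cR^{1-\kappa}\|u-v\|_q^\kappa$ [6].

**(F3)** Let a nonempty compact subset of $\mathbb R^\ell$, $\ell\ge2$, be defined by $\ell'$ polynomial equations and weak inequalities. Suppose these polynomials and a polynomial $g$ have integer coefficients bounded by $B$ and degrees bounded by an even number $d$. Then the minimum of $g$ on the set is a root of a nonzero integer polynomial of degree at most $2^{\ell-1}d^\ell$, with coefficients bounded by $(16\max\{B,2\ell+2\ell'\}d^\ell)^{\ell2^\ell d^\ell}$ [8, Proposition 10 and the proof of Theorem 1].

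**(F4)** Two distinct numbers that are roots of nonzero integer polynomials of degree at most $D$, with coefficients bounded by $B$, differ by at least $(2(D+1)B)^{-2D^2}$. This follows from Liouville's inequality [11, Chapter 3].

**(F5)** For all large $k$, some nonsingular $k\times k$ matrix with entries $\pm1$ has an entry of absolute value at least $k^{k/3}$ in its inverse [1].

## 2. The equivalence threshold of problem (1.1)

In this section, we determine the order of $P_q(m,H)$ for $q$ rational or infinite. We begin with two lemmas on instances in $\mathcal I(m,H)$.

**Lemma 2.1.** *Let $A_J$ have full column rank.*

*(i) We have $\|z\|_1\le E\|A_Jz\|_q$ for all $z$, and $\|z\|_1\le E$ for $z\in\mathcal F_J$.*

*(ii) If $q\in\{1,\infty\}$, each coordinate of a vertex of $\mathcal F_J$ is a quotient of integers of absolute value at most $E^2$.*

*(iii) Let $1<q<\infty$, $d_J\le\sigma$ and $\|A_Jz-b\|_q\le\sigma+\delta$, where $0\le\delta\le1$. Then some $z'\in\mathcal F_J$ satisfies $\|z'-z\|_1\le C_0E^2\delta^{1/\kappa}$, where $C_0\ge1$ depends only on $q$.*

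**Proof.** *Statement (i).* The singular values of $A_J$ are at most $mH$. Their product is at least $1$, since $\det(A_J^\top A_J)$ is a positive integer. Hence $\|z\|_2\le(mH)^{m-1}\|A_Jz\|_2$, and so $\|z\|_1\le(mH)^m\|A_Jz\|_q$. On $\mathcal F_J$, we also have $\|A_Jz\|_q\le2mH$.

*Statement (ii).* The set $\mathcal F_J$ is defined by the inequalities $u^\top(A_Jz-b)\le\sigma$, where $u$ ranges over the sign vectors if $q=1$ and over the signed unit vectors if $q=\infty$. Their data are integers bounded by $2mH$. Apply Cramer's rule and $m!(2mH)^m\le E^2$.

*Statement (iii).* We may assume $R:=\|A_Jz-b\|_q>\sigma$. Let $z^0$ attain $d_J$, and put
$$\lambda:=\frac{R-\sigma}{R-d_J}\in(0,1],\qquad z':=z+\lambda(z^0-z).$$
By convexity, $z'\in\mathcal F_J$. The midpoint of $z$ and $z^0$ has residual norm at least $d_J$, so (F2) gives $\|A_J(z-z^0)\|_q^\kappa\le CR^{\kappa-1}(R-d_J)$. Since $\lambda^\kappa\le\lambda$ and $R\le E$, we obtain $\|A_J(z'-z)\|_q^\kappa\le CE^{\kappa-1}\delta$. Now use (i). $\square$

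**Lemma 2.2.** *If $q=2$, then $\gamma\ge E^{-3}$. If $1<q<\infty$ is rational, then $\gamma\ge H^{-2^{Cm}}$, and any two distinct values $\pi_J$ differ by at least $H^{-2^{Cm}}$.*

**Proof.** In computing $d_J$, we may assume that $A_J$ has full column rank. For $q=2$, the number $d_J^2$ is rational with denominator $\det(A_J^\top A_J)\le E^2$. As $d_J+\sigma\le E$, the first claim follows.

Let $q=a/\beta$ with positive integers $a,\beta$. Introduce nonnegative variables $\rho_0,\dots,\rho_m$ with
$$\rho_0^\beta=\sigma,\qquad \rho_j^{2\beta}=(A_Jz-b)_j^2\quad(1\le j\le m).$$
Then $d_J^q-\sigma^q$ is the minimum of $\sum_{j\ge1}\rho_j^a-\rho_0^a$ on the compact set obtained by adding the inequality $\sum_{j\ge1}\rho_j^a\le mH^a$.

For a sparsest support $J$, the convex set $\mathcal F_J$ meets no coordinate hyperplane, so it lies in one open orthant. Impose $\sum_{j\ge1}\rho_j^a\le\rho_0^a$ instead, and introduce the partial products of the coordinates of $z$ by quadratic equations. Then $\pi_J$ is the minimum of the last partial product, taken with the appropriate sign.

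Both programs have $O(m)$ variables and constraints, bounded degrees, and coefficients bounded by $CmH^C$. By (F3) and (F4), any two distinct numbers among these minima and $0$ differ by at least $H^{-2^{Cm}}$. Finally, $d_J^q-\sigma^q\le q(mH)^{q-1}(d_J-\sigma)$ when $d_J>\sigma$. $\square$

The next estimate holds for every $q$.

**Proposition 2.1.** *For an instance in $\mathcal I(m,H)$, let $T:=E^2$ if $q\in\{1,\infty\}$, and $T:=C_0E/\gamma$ otherwise. The nonzero entries of every sparsest solution have magnitudes in $[1/T,T]$, and*
$$p^*\ge\frac{c}{s\ln T}.$$

**Proof.** By (F1) and Lemma 2.1(i), the entries of sparsest solutions are bounded by $T$. In particular, the optimal value of (1.1) is at most $sT^p$.

**Case 1:** $q\in\{1,\infty\}$. For a sparsest support $J$, the polytope $\mathcal F_J$ lies in an open orthant. Lemma 2.1(ii) therefore gives the lower bound $1/T$. By the same lemma and (F1), an optimal solution that is not sparsest has value at least $(s+1)T^{-p}$. This forces $2p\ln T\ge\ln(1+1/s)$.

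**Case 2:** $1<q<\infty$. If $x$ is feasible and $d_I>\sigma$, the triangle inequality gives

$$\gamma\le mH\|x_{I^c}\|_1. \tag{2.1}$$

Suppose $x$ has at most $m$ nonzero entries, and let $I$ index its $s-1$ largest magnitudes. Then $d_I>\sigma$, so the $s$ largest magnitudes are at least $\gamma/(m^2H)\ge1/T$. This proves the first claim.

Now let $0<p\le1/(2\kappa)$, and suppose $x\in\mathrm{SOL}(p)$ is not sparsest. Let $J$ index its $s$ largest magnitudes, and put $\tau:=\|x_{J^c}\|_1>0$. We claim that $\tau\ge T^{-8\kappa}$.

If $E\tau>1$, this is clear. If $d_J>\sigma$, it follows from (2.1). Otherwise, Lemma 2.1(iii) with $\delta=E\tau$ gives $z'\in\mathcal F_J$ with $\|z'-x_J\|_1\le T^3\tau^{1/\kappa}$. Concavity and $|x_i|\ge1/T$ give $|z_i'|^p\le|x_i|^p+T|z_i'-x_i|$ for $i\in J$. Optimality of $x$ then yields
$$\tau^{1/(2\kappa)}\le\tau^p\le\|x_{J^c}\|_p^p\le T^4\tau^{1/\kappa},$$
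which proves the claim.

It follows that $(s+1)T^{-8\kappa p}\le\|x\|_p^p\le sT^p$. Hence $(8\kappa+1)p\ln T\ge\ln(1+1/s)$. $\square$

For the examples, we need two more lemmas. The second is proved in Appendix A.

**Lemma 2.3.** *For $i=1,2$, let $B_i$ be a nonsingular integer matrix of order $n_i$ with entries bounded by $H$, and let $u_i$ be the first column of $B_i^{-1}$. There is an instance in $\mathcal I(n_1+n_2-1,H)$ with $\sigma=0$ whose optimal solutions, for each $0\le p<1$, are those of $(u_1,0)$ and $(0,u_2)$ that have the least objective value.*

**Proof.** In $\operatorname{diag}(B_1,B_2)$, replace the first rows of the two blocks by their sum. Give this row the right-hand side $1$, and all other rows the right-hand side $0$. The feasible points are $(tu_1,(1-t)u_2)$ with $t\in\mathbb R$, and $|t|^p+|1-t|^p>1$ unless $t\in\{0,1\}$. $\square$

**Lemma 2.4.** *Let $1<q<\infty$ be rational with $q\ne2$. There are positive integers $M,Z,\sigma_0$, depending only on $q$, with the following property. For all integers $k\ge2$ and $h\ge C$, there are $N\ge1$ and a linear map $\mathcal R:\mathbb R\times\mathbb R^N\to\mathbb R^{kM}$ such that:*

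*(i) its matrix has at most $C$ nonzero entries per row, and the entries are rationals bounded by $C$ with a common denominator at most $Ch^2$;*

*(ii) $\|\mathcal R(z_0,z)\|_q\le\sigma_0$ implies $\|z\|_\infty\le Z$;*

*(iii) $d:=\min_z\|\mathcal R(1,z)\|_q$ satisfies $\sigma_0<d\le\sigma_0+Ch^{-2^k}$.*

We can now state our first main result.

**Theorem 2.1.** *Fix $q$, and let $m$ and $H$ be sufficiently large in terms of $q$.*

*(i) If $q\in\{1,2,\infty\}$, then*
$$\frac{c}{m^2\ln(mH)}\le P_q(m,H)\le\frac{C}{m^2\ln(mH)}.$$

*(ii) If $1<q<\infty$ is rational and $q\ne2$, then*
$$\frac{2^{-Cm}}{\ln H}\le P_q(m,H)\le\frac{2^{-cm}}{\ln H}.$$

**Proof.** Both lower bounds follow from Proposition 2.1, Lemma 2.2 and $s\le m$. It remains to construct the examples.

*Statement (i).* In Lemma 2.3, suppose $u_1$ has $s$ nonzero entries, whose magnitudes have product $\Pi>1$. Take $u_2$ to be the all-ones vector of length $s+1$, which arises from a bidiagonal matrix. Since $\|u_1\|_p^p\ge s+p\ln\Pi$, we get $p^*\le1/\ln\Pi$.

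Let $k:=\lfloor m/14\rfloor$. One choice is $u_1=(1,H,\dots,H^{k-1})$, for which $\Pi=H^{k(k-1)/2}$.

For another, permute the rows of the matrix in (F5) so that the large entry lies in the first column of the inverse. Append $6k$ variables and equations that copy this entry. Every nonzero entry of the inverse has magnitude at least $1/k!\ge k^{-k}$, so $\Pi\ge k^{-k^2}k^{2k^2}=k^{k^2}$.

Both instances have at most $14k$ rows. For the better one, $\ln\Pi\ge cm^2\ln(mH)$.

*Statement (ii).* Take $\mathcal R$ from Lemma 2.4 and consider the constraint $\|\mathcal R(z_0,z)\|_q\le\sigma_0$ in the variables

$$x_0=8Zh(1-z_0),\qquad x_1=z_1+2Zz_0,\qquad x_i=z_i+2Z+x_0\quad(2\le i\le N).$$

This is an invertible affine change of variables. By Lemma 2.4(i), clearing denominators gives a constraint of the form (1.1) with $kM$ rows and integer data bounded by $Ch^3$.

By homogeneity, the largest feasible value of $z_0$ is $\sigma_0/d<1$. Thus every feasible point has $x_0>0$ and $x_i>x_0$ for $i\ge2$. The point $(z_0,z)=0$ has $x_1=0$, so the sparsest solutions are exactly the feasible points with $x_1=0$. At such a point, $|z_0|\le1/2$, and all $N$ nonzero entries are at least $4Zh$. Its objective value is therefore at least $(4Z)^pNh^p$.

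Now take a feasible point with $z_0=\sigma_0/d$. For large $h$, it has $x_0\le Zh^{-2^{k-1}}$, and its other entries have magnitude at most $4Z$. Its objective value is at most $(4Z)^p(N+h^{-p2^{k-1}})$.

For $p=k2^{1-k}/\ln h$, we have
$$N(h^p-1)\ge k2^{1-k}>e^{-k}=h^{-p2^{k-1}},$$
so no sparsest solution is optimal. Take $k=\lfloor m/M\rfloor$ and $h=\lfloor(H/C)^{1/3}\rfloor$ to finish the proof. $\square$

**Remark 2.1 (Comments on Theorem 2.1).** Noise is essential in statement (ii), because (1.1) does not depend on $q$ when $\sigma=0$. The examples for (ii) have strictly feasible points. They may have more rows than columns, but appending zero columns does not change $p^*$.

We end this section by examining the estimate in [13].

**Example 2.1.** For $q=1$, Theorem 2.3 of [13] asserts that
$$p^*\ge\min\Big\{1,\frac{\ln(1+1/s)}{\ln(r/\tilde r)}\Big\},\qquad r:=\frac{\sigma+\|b\|_2}{\sqrt{\lambda^*}}.$$
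Here $\lambda^*$ is the smallest nonzero eigenvalue of $A^\top A$. The number $\tilde r$ is the smallest nonzero coordinate magnitude among the extreme points of the intersections of the feasible set with the orthants. Take
$$A=\begin{bmatrix}9&0&1\\0&9&1\end{bmatrix},\qquad b=\begin{bmatrix}9\\9\end{bmatrix},\qquad\sigma=0.$$
The extreme points are $(1,1,0)$ and $(0,0,9)$, and $\lambda^*=81$. Thus $s=1$, $r=\sqrt2$ and $\tilde r=1$, so the estimate equals $1$. In fact $p^*=\ln2/\ln9$.

The step that fails is the inequality $\lambda_{\min}(A_J^\top A_J)\ge\lambda^*$, whose left side is $2$ for $J=\{3\}$. The existence results in [13, Theorem 2.2] do not use this step.

## 3. The stabilization threshold of problem (1.1)

In this section, we show that $\hat p$ can be far smaller than $p^*$. The main construction consists of two convex bodies whose least coordinate products are extremely close but unequal.

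Consider the mutually orthogonal vectors $\mathbf1=(1,1,1)$, $\mathbf a=(1,-1,0)$ and $\mathbf w=(1,1,-2)$. Let $k\ge2$ and $N:=3k+1$. For $t\in\mathbb R$ and $r_1,\dots,r_k\in\mathbb R^3$, define $G(t,r_1,\dots,r_k)=(x_0,x_1,\dots,x_k)$ by

$$x_0=t+\tfrac14\mathbf a\cdot r_1,\qquad x_i=t\mathbf1+r_i+(\mathbf a\cdot r_{i+1})\mathbf w\quad(1\le i\le k), \tag{3.1}$$

where $r_{k+1}:=0$. Define $G'$ in the same way, but omit the term $(\mathbf a\cdot r_k)\mathbf w$ from $x_{k-1}$.

Both maps have norm at most $6$ with respect to $\|\cdot\|_\infty$. Since $\mathbf a\cdot x_i=\mathbf a\cdot r_i$, both are invertible, and the entries of their inverses are multiples of $1/4$ bounded by $2$. For small $\varepsilon>0$, let

$$W(G):=\min_{\|u\|_q\le1}\ \sum_{j}\ln\big(1+\varepsilon(Gu)_j\big),$$

where the sum runs over all $N$ scalar coordinates. Define $W(G')$ likewise. The following lemma is proved in Appendix B.

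**Lemma 3.1.** *For every real $1<q<\infty$, there is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $k\ge2$,*
$$0<W(G')-W(G)\le\varepsilon^{2^{k-2}}.$$

**Theorem 3.1.** *Fix $q$, and let $m$ and $H$ be sufficiently large in terms of $q$. The infimum $S_q(m,H)$ of $\hat p$ over tie-free instances satisfies the following.*

*(i) If $q\in\{1,\infty\}$, then $(mH)^{-Cm^2}\le S_q(m,H)\le H^{-cm^2}$.*

*(ii) If $1<q<\infty$, then $S_q(m,H)\le H^{-2^{cm}}$. If $q$ is also rational, then $S_q(m,H)\ge H^{-2^{Cm}}$.*

**Proof.** We use the elementary inequalities

$$1+u+u^2/3\le e^u\le1+u+u^2\qquad(|u|\le1). \tag{3.2}$$

*Lower bounds.* If there is only one sparsest support, then $\hat p\ge p^*$ and Theorem 2.1 suffices. Otherwise, let $J$ minimize $\pi_J$ and put $\delta:=\min_{J'\ne J}\ln(\pi_{J'}/\pi_J)>0$. Take $T$ from Proposition 2.1, and let $p\ln T\le1$.

By (3.2), some feasible point with support $J$ has value at most $s+p\ln\pi_J+mp^2\ln^2T$. Every feasible point with another sparsest support has value at least $s+p\ln\pi_J+p\delta$. Hence
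$$\hat p\ge\min\Big\{p^*,\ \frac1{\ln T},\ \frac{\delta}{m\ln^2T}\Big\}.$$

For $q\in\{1,\infty\}$, each $\pi_J$ is attained at a vertex, since $\sum_i\ln|z_i|$ is concave on an open orthant. By Lemma 2.1(ii), $\pi_{J'}/\pi_J$ is a quotient of positive integers bounded by $E^{4m}$. Thus $\delta\ge\ln(1+E^{-4m})$. For rational $1<q<\infty$, Lemma 2.2 and $\pi_J\le E^m$ give $\delta\ge H^{-2^{Cm}}$. Both lower bounds follow.

*Upper bound in statement (i).* Put $k:=\lfloor(m-3)/4\rfloor$, $j:=\lfloor(k-1)/2\rfloor$ and $Q:=H^k$. By Chebyshev's estimate, the interval $(Q/2,Q)$ contains at least $cQ/\ln Q$ primes. For large $k$, the number of $k$-element sets of these primes is at least
$$\Big(\frac{cQ}{k\ln Q}\Big)^k\ge1+kQ^{k/2}.$$
The logarithms of their products are distinct and lie in an interval of length less than $k$. So two sets $\mathcal P_1,\mathcal P_2$ have logarithmic products differing by some $\delta\in(0,Q^{-k/2}]$. Let $\mathcal P_1$ have the smaller product, and put
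$$u_1=(1,H,\dots,H^{k-1},\mathcal P_1,1,H^{2j}),\qquad u_2=(1,H,\dots,H^{k-1},\mathcal P_2,H^j,H^j).$$

Using base-$H$ expansions, each entry after the first is an integer combination of earlier entries, with coefficients bounded by $H$. Lemma 2.3, applied to the resulting triangular matrices, gives a tie-free instance with $4k+3$ rows.

The sums of squared logarithms over $\mathcal P_1$ and $\mathcal P_2$ differ by at most $2\delta\ln Q+k$. This is seen by writing each logarithm as $\ln Q-\lambda$ with $0<\lambda<1$. The last two entries contribute $2j^2\ln^2H$ more to this sum for $u_1$ than for $u_2$. For large $k$ and $p\ln Q\le1$, Taylor's formula therefore gives
$$\|u_1\|_p^p-\|u_2\|_p^p=-\delta p+\Lambda p^2+O\big(k(p\ln Q)^3\big),\qquad\Lambda\ge2.$$
This is negative for all sufficiently small $p$ and positive at $p=\delta$. Hence $\hat p\le\delta\le H^{-k^2/2}$.

*Upper bound in statement (ii).* Let $k:=\lfloor(m-1)/6\rfloor\ge13$, $h:=\lfloor H/8\rfloor$ and $\varepsilon:=1/h$. Let $D$ be the diagonal matrix with entry $1$ on $x_0$ and entries $(2,\frac12,1)$ on each triple. Thus $\det D=1$. For $(x,x')\in\mathbb R^{2N}$, put
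$$(t,r):=G^{-1}D^{-1}x,\qquad(t',r'):=(G')^{-1}x',$$
and impose

$$\|(t+t'-h,\ r,\ r')\|_q\le1. \tag{3.3}$$

Multiplication by $8$ gives integer data with $6k+1$ rows and $6k+2$ columns. The entries of $A$ are bounded by $32$, $\|b\|_\infty=8h$, and $\sigma=8$.

At a feasible point, one of $t,t'$ is at least $(h-1)/2$. By (3.1), all entries of $D^{-1}x$ are within $5$ of $t$, and all entries of $x'$ are within $5$ of $t'$. So one of the two blocks is entirely positive. Each block alone supports a feasible point. The sparsest supports are therefore the index sets $J$ of $x$ and $J'$ of $x'$, and
$$\ln\pi_J=N\ln h+W(G),\qquad\ln\pi_{J'}=N\ln h+W(G').$$
By Lemma 3.1, the instance is tie-free, with $0<\delta:=W(G')-W(G)\le h^{-2^{k-2}}$.

We next show that $p^*\ge1/(32N)$. Let $0<p<1/(32N)$, and let $(x,x')$ be feasible with both blocks nonzero. Suppose $t\ge t'$. The other case is handled in the same way, with the blocks exchanged. Delete the second block and add $t'$ to every entry of $D^{-1}x$. The new residual is $(t+t'-h,r,0)$, so the new point is feasible and its first block is positive.

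- If $t'\le0$, no entry of the first block increases, so the objective strictly decreases.
- If $t'>0$, then $t'\le h$. Each entry of $x$ is at most $4h$ and is multiplied by at most $1+4t'/h$. The value of the first block thus increases by at most $16Nph^{p-1}t'$. The deleted block has an entry of magnitude at least $t'/2$, and hence value at least $h^{p-1}t'/2$. Again the objective strictly decreases.

This proves the bound on $p^*$. Since $\pi_J<\pi_{J'}$, the comparison used for the lower bounds shows that $J$ is the only optimal support for all sufficiently small $p$.

Finally, let $V_J(p)$ and $V_{J'}(p)$ be the least objective values on the two supports. On $J'$, all entries satisfy $|\ln(x_j'/h)|\le7\varepsilon$. On $J$, all entries satisfy $|\ln(x_j/h)|\le1$, and $2k$ of them satisfy $|\ln(x_j/h)|\ge1/2$. By (3.2),
$$h^{-p}V_J(p)\ge N+pW(G)+\frac{kp^2}{6},\qquad h^{-p}V_{J'}(p)\le N+pW(G')+49N\varepsilon^2p^2.$$
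For large $h$, this gives $h^{-p}(V_J(p)-V_{J'}(p))\ge p(kp/12-\delta)$, which is positive at $p=\delta$. Thus $J$ is not an optimal support at $p=\delta$, and
$$\hat p\le h^{-2^{k-2}}\le H^{-2^{cm}}.\qquad\square$$

**Remark 3.1 (Comments on the tie-free condition).** The upper bounds in Theorem 3.1 also hold for the infimum over all instances. We prove the lower bounds only for tie-free instances, because ties lead to transcendence questions. For positive integers $a_1,\dots,a_4$, the vectors $(a_1a_4,a_2,a_3)$ and $(a_2a_3,a_1,a_4)$ have equal products, and their objective values differ by
$$(\ln a_1\ln a_4-\ln a_2\ln a_3)\,p^2+O(p^3).$$
This coefficient is the determinant in the four exponentials problem [11]. We know no effective lower bound for its nonzero absolute values.

## 4. Concluding remarks

In this paper, we have found the worst-case order of the equivalence threshold for integer data with $q$ rational or infinite. It is inverse polynomial for $q\in\{1,2,\infty\}$ and exponentially small otherwise; see Theorem 2.1. The stabilization threshold can be exponentially small for $q\in\{1,\infty\}$ and doubly exponentially small for every $1<q<\infty$; see Theorem 3.1. On tie-free instances, these last orders are sharp up to constants in the exponents, for $H\ge m$ and for rational $q$, respectively. We have not determined the order of $P_q$ for irrational $q$, or a lower bound for $\hat p$ in the presence of ties.

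## Appendix A. Proof of Lemma 2.4

Write $q=(\alpha+\beta)/\beta$ with positive integers $\alpha\ne\beta$. Let $\mathbb S\subset\mathbb R^4$ be the sphere of unit quaternions $g=g_0+g_1e_1+g_2e_2+g_3e_3$. A *rational polynomial* means a polynomial with rational coefficients. Rational points are dense in $\mathbb S$, so linear relations among such functions are described by rational linear systems.

**Step 1: a squaring map.** We use the standard fact that commutators are quadratically small near the identity. Conjugation by $\omega:=(1+e_1+e_2+e_3)/2$ permutes $e_1,e_2,e_3$ cyclically. For $l=1,2,3$, put
$$U_l:=g\,e_l\,g\,\bar e_l,\qquad X_l:=\omega U_l\bar\omega,\qquad Y_l:=\bar\omega U_l\omega.$$
Up to $O(|g-1|^2)$, these equal $1+2g_le_l$, $1+2g_le_{l+1}$ and $1+2g_le_{l+2}$, with indices taken cyclically. Hence
$$X_lY_l\bar X_l\bar Y_l=1+(X_lY_l-Y_lX_l)\bar X_l\bar Y_l=1+8g_l^2e_l+O(|g-1|^3).$$
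The product of these three commutators is a rational polynomial map $f:\mathbb S\to\mathbb S$ with
$$f(g)=1+8(g_1^2e_1+g_2^2e_2+g_3^2e_3)+O(|g-1|^3).$$
In a neighborhood of $1$, we therefore have

$$|g-1|^2\le|f(g)-1|\le9|g-1|^2. \tag{A.1}$$

Let $\mu_0(g):=(1-g_0)^2=|g-1|^4/4$. For each integer $j\ge1$, the ten functions

$$1,\ g_0,\dots,g_3,\qquad\mu_0^j,\ \mu_0^jf_0,\dots,\mu_0^jf_3 \tag{A.2}$$

are linearly independent. Indeed, a nonzero affine function on $\mathbb S$ vanishes to order at most two at $1$, so the first five coefficients in any relation vanish. Moreover, $f_1,f_2,f_3$ have independent quadratic parts, while $1-f_0=|f-1|^2/2$ vanishes to order exactly four. Thus $1,f_0,\dots,f_3$ are independent.

**Step 2: an identity.** We show that there are an integer $\ell\ge2$, a rational $\varepsilon\in(0,1/4]$ and rational polynomials $\rho_1,\dots,\rho_M$, positive on $\mathbb S$, such that

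$$\sum_{j=1}^M\rho_j(g)^\alpha\rho_j(g')^\beta=K+\langle g,g'\rangle-\mu(g)^\alpha\mu(g')^\beta\big(K+\langle f(g),f(g')\rangle\big) \tag{A.3}$$

on $\mathbb S\times\mathbb S$. Here $K:=\ell^{\alpha+\beta}-1$ and $\mu:=\varepsilon\mu_0$.

Fix an integer $L\ge\max\{\alpha,\beta,2+\deg f\}$. For a real polynomial $\rho$ of degree at most $L$, put $T_\rho(g,g'):=\rho(g)^\alpha\rho(g')^\beta$. Let $\mathcal V$ be the finite-dimensional span of these kernels, and let $\mathcal C$ be the convex cone generated by those with $\rho>0$ on $\mathbb S$. Positive polynomials form an open set and $T_\rho$ is polynomial in $\rho$, so $\mathcal C$ spans $\mathcal V$.

For $(u,\varphi)=(1,\mathrm{id})$ or $(\mu_0,f)$, the coefficient of $t^2$ in $\sum_{l=0}^3T_{u(1+t\varphi_l)}$ is
$$T_u\cdot\Big[\tbinom\alpha2+\tbinom\beta2+\alpha\beta\langle\varphi(g),\varphi(g')\rangle\Big].$$
Thus every term on the right of (A.3) belongs to $\mathcal V$.

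We claim that $K+\langle g,g'\rangle$ is interior to $\mathcal C$ in $\mathcal V$ for all large $K$. Since $1\in\mathcal C$, it suffices to find one such $K$. Suppose there is none. For each $K$, separation gives a nonzero linear functional that is nonnegative on $\mathcal C$ and nonpositive at $K+\langle g,g'\rangle$.

Average this functional over the diagonal action of $O(4)$. The average is nonzero, because the functional is positive at some $T_\rho\in\mathcal C$ and nonnegative on its orbit. Normalize the averages and take a subsequential limit as $K\to\infty$. We obtain an invariant functional $\Lambda\ne0$ with
$$\Lambda\ge0\text{ on }\mathcal C,\qquad\Lambda(1)=0,\qquad\Lambda(\langle g,g'\rangle)\le0.$$

Extend $\Lambda$ to all kernels of degree at most $\alpha L$ in $g$ and $\beta L$ in $g'$, and average again. Let $\Pi_i$ be the orthogonal projection onto the spherical harmonics of degree $i$. These spaces are absolutely irreducible and pairwise inequivalent, so Schur's lemma gives
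$$\Lambda\big(u(g)v(g')\big)=\sum_{i=0}^{L\min\{\alpha,\beta\}}\lambda_i\langle\Pi_iu,\Pi_iv\rangle_{L^2(\mathbb S)}.$$
Here $\lambda_0=0$ and $\lambda_1\le0$. From now on, let $i$ be the least index with $\lambda_i\ne0$.

Take a real univariate polynomial $Q$ of degree at most $L$ with $Q(0)=1$. For small $t$, the function $\rho(g):=Q(tg_0)$ is positive. Since $\Pi_jg_0^l=0$ for $l<j$ and $\Pi_ig_0^i\ne0$, the term of order $t^{2i}$ in $\Lambda(T_\rho)\ge0$ gives

$$\lambda_i\cdot[X^i]Q^\alpha\cdot[X^i]Q^\beta\ge0, \tag{A.4}$$

where $[X^i]$ denotes the coefficient of $X^i$. The choice $Q=(1+X)^L$ shows that $\lambda_i>0$. Hence $i\ge2$.

Now choose distinct reals $u_1,\dots,u_L$ with sum zero, and let $Q=\prod_{l=1}^L(1+(\theta+u_l)X)$. For $j\in\{\alpha,\beta\}$,
$$[X^i]Q^j=\frac{1}{(Lj-i)!}\frac{d^{Lj-i}}{d\theta^{Lj-i}}\prod_l(\theta+u_l)^j=\binom{Lj}{i}\Big(\theta^i-\frac{i(i-1)\sum_lu_l^2}{2L(Lj-1)}\theta^{i-2}+\cdots\Big).$$
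These two polynomials in $\theta$ have degree $i$. They are not proportional, because $\alpha\ne\beta$.

For $j=\max\{\alpha,\beta\}$, the order of differentiation is at least $L\ge j$. By Rolle's theorem, that polynomial has $i$ simple real roots. At least one is not a root of the other polynomial, and their product changes sign there. This contradicts (A.4) and proves the claim.

Choose $\ell$ large and then $\varepsilon$ small. The right side of (A.3) is then interior to $\mathcal C$. The cone generated by the $T_\rho$ with rational positive $\rho$ is convex and dense in $\mathcal C$, so it contains this interior point. The weights of a representation solve a rational linear system, so they can be chosen nonnegative and rational. Finally, replace a term $(n_1/n_2)T_\rho$ by $n_1n_2^{\alpha+\beta-1}$ copies of $T_{\rho/n_2}$. This gives (A.3).

**Step 3: chaining the identity.** Put $\sigma_0:=\ell^\beta$, so that $\sigma_0^q=K+1$. Define
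$$r(g):=(\rho_j(g)^\beta)_j,\qquad w(g):=(\rho_j(g)^\alpha)_j,\qquad y(g):=(K,g),$$
$$\mathrm{in}(g):=(1,g),\qquad\mathrm{out}(g):=\mu(g)^\beta(1,f(g)).$$
Then (A.3) reads
$$w(g)\cdot r(g')=y(g)\cdot\mathrm{in}(g')-\mu(g)^\alpha y(f(g))\cdot\mathrm{out}(g').$$

By the independence of (A.2) for $j=\alpha$, the coefficient vectors on the right span $\mathbb R^{10}$. So the ten coordinates of $\mathrm{in}$ and $\mathrm{out}$ lie in the span of the functions $\rho_j^\beta$. They are independent by (A.2) for $j=\beta$. Complete them to a basis $(\mathrm{in},\mathrm{aux},\mathrm{out})$ of that span, using some of the $\rho_j^\beta$.

Then $r=B(\mathrm{in},\mathrm{aux},\mathrm{out})$ for a rational matrix $B$ of full column rank. The values of $(\mathrm{in},\mathrm{aux},\mathrm{out})$ span the domain of $B$, so for all $(u,v,u')$,

$$w(g)\cdot B(u,v,u')=y(g)\cdot u-\mu(g)^\alpha y(f(g))\cdot u'. \tag{A.5}$$

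Let $g^0:=(h^2-1+2he_1)/(h^2+1)$ and $g^i:=f(g^{i-1})$. Define
$$\mathcal R(z_0,z):=\big(B(u_{i-1},v_i,u_i)\big)_{i=1}^k,\qquad u_0:=z_0(1,g^0),\qquad u_k:=0,$$
where $z$ collects $u_1,\dots,u_{k-1}$ and $v_1,\dots,v_k$. Statements (i) and (ii) hold because $B$ is rational, injective and independent of $k$ and $h$.

For (iii), put $t_0:=1$ and $t_i:=t_{i-1}\mu(g^{i-1})$. We have $|g^0-1|\le2/h$ and $0\le\mu\le1$. For large $h$, (A.1) shows that no $g^i$ equals $1$, and that
$$0<t_k\le|g^{k-1}-1|^4\le(18/h)^{2^{k+1}}\le h^{-2^k}.$$

Let $q':=(\alpha+\beta)/\alpha$, $\mathbf r:=(t_{i-1}^\beta r(g^{i-1}))_{i=1}^k$ and $\mathbf y:=(t_{i-1}^\alpha w(g^{i-1}))_{i=1}^k$. Taking $g'=g$ in (A.3) and telescoping gives
$$\|\mathbf r\|_q^q=\|\mathbf y\|_{q'}^{q'}=\sigma_0^q\,(1-t_k^{\alpha+\beta})<\sigma_0^q.$$
Telescoping (A.5) gives $\mathbf y\cdot\mathcal R(1,z)=K+1=\sigma_0^q$ for every $z$. Hölder's inequality now yields $d>\sigma_0$.

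For the upper bound, choose $v_i=t_{i-1}^\beta\,\mathrm{aux}(g^{i-1})$ for all $i$, and $u_i=t_i^\beta(1,g^i)$ for $i<k$. Then $\mathcal R(1,z)$ agrees with $\mathbf r$ except in the last block, where it differs by $-t_k^\beta B(0,0,(1,g^k))$. Hence $d\le\sigma_0+Ch^{-2^k}$. $\square$

## Appendix B. Proof of Lemma 3.1

Let $q':=q/(q-1)$ and $\nu:=1/(q-1)$. Powers and reciprocals of vectors are taken entrywise. No constant below depends on $k$.

Since $\ln\zeta=\min_{y>0}(\zeta y-1-\ln y)$, exchanging the two minimizations gives
$$W(G)=\min_{y>0}\Psi_G(y),\qquad\Psi_G(y):=\sum_j(y_j-1-\ln y_j)-\varepsilon\|G^\top y\|_{q'}.$$
If $u$ attains $W(G)$, the vector with entries $1/(1+\varepsilon(Gu)_j)$ minimizes $\Psi_G$. Its entries are within $7\varepsilon$ of $1$. Write it as $y=(y_0,y_1,\dots,y_k)$, with $y_i\in\mathbb R^3$ for $i\ge1$.

Put $v:=G^\top y$. Its first coordinate $v_0$ is the sum of all entries of $y$, and
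$$v_i=y_i+\xi_i\mathbf a,\qquad\xi_1:=y_0/4,\qquad\xi_{i+1}:=\mathbf w\cdot y_i.$$
For small $\varepsilon$, we have $|\xi_i|\le1/3$ and $v>0$.

Let $\lambda:=\varepsilon\|v\|_{q'}^{-\nu}$ and $\lambda_0:=\lambda v_0^\nu$, so that $0<\lambda\le\lambda_0\le\varepsilon$. The equation $\nabla\Psi_G(y)=0$ gives
$$\mathbf1-1/y_i=\lambda_0\mathbf1+\lambda(v_i^\nu+\eta_i\mathbf w),$$
where $\eta_i:=\mathbf a\cdot v_{i+1}^\nu$ for $i<k$ and $\eta_k:=0$.

For $|\xi|\le1/3$ and $|\eta|\le2^{\nu+1}$, consider the scalar equation
$$1-1/Y=\lambda_0+\lambda\big((Y+\xi)^\nu+\eta\big).$$
For small $\varepsilon$, the difference of its two sides changes sign on $[0.9,1.1]$ and has $Y$-derivative at least $1/2$ there. It therefore has a unique smooth solution $Y(\xi,\eta)$ in this interval. Implicit differentiation shows that the first and second derivatives of $Y$ are $O(\varepsilon)$, and that $\partial_\xi Y>0$. Thus

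$$y_i=\big(Y(\xi_i,\eta_i),\ Y(-\xi_i,\eta_i),\ Y(0,-2\eta_i)\big). \tag{B.1}$$

By (B.1), the first two entries of $v_{i+1}$ differ by $O(|\xi_{i+1}|)$. Hence $\eta_i=O(|\xi_{i+1}|)$. Put
$$\Gamma(\xi):=Y(\xi,0)+Y(-\xi,0)-2Y(0,0).$$
Taking the inner product of (B.1) with $\mathbf w$ gives $\xi_{i+1}=\Gamma(\xi_i)+O(\varepsilon|\xi_{i+1}|)$. Therefore, for some $C_1\ge2$,

$$\tfrac12|\Gamma(\xi_i)|\le|\xi_{i+1}|\le2|\Gamma(\xi_i)|\le C_1\varepsilon\xi_i^2\qquad(1\le i<k). \tag{B.2}$$

*Upper bound.* Iterating (B.2) gives $C_1\varepsilon|\xi_k|\le(C_1\varepsilon)^{2^{k-1}}$. The vectors $G^\top y$ and $(G')^\top y$ differ only by $\xi_k\mathbf a$ in the last triple. If $C_1^2\varepsilon\le1$, it follows that
$$W(G')\le\Psi_{G'}(y)\le W(G)+2\varepsilon|\xi_k|\le W(G)+\varepsilon^{2^{k-2}}.$$

*Strict inequality.* We first show that $\Gamma(\xi)\ne0$ for $\xi\ne0$. The inverse of the increasing function $Y(\cdot,0)$ is
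$$Y\mapsto(\theta/\lambda)^{q-1}-Y,\qquad\theta:=1-\lambda_0-1/Y,$$
and $0<\theta=O(\varepsilon)$ on the relevant range. Its second derivative has the sign of $q-2-2\theta Y$. This is negative for $q\le2$, and positive for $q>2$ when $\varepsilon$ is small. So $Y(\cdot,0)$ is strictly convex or strictly concave, and $\Gamma(\xi)\ne0$.

Now repeat the analysis for the corresponding minimizer $y'$ of $\Psi_{G'}$. Formula (B.1) holds with $\xi_k=0$ and $\eta_{k-1}=\eta_k=0$, and (B.2) holds for $i<k-1$. Since $\xi_1\ne0$, we get $\xi_{k-1}\ne0$. Consequently,
$$\zeta:=\mathbf w\cdot y'_{k-1}=\Gamma(\xi_{k-1})\ne0,$$
while the three entries of $y_k'$ have a common value $Y_0$.

Passing from $(G')^\top y'$ to $G^\top y'$ replaces the pair $(Y_0,Y_0)$ by $(Y_0+\zeta,Y_0-\zeta)$. This strictly increases the $q'$-norm. Hence $W(G)\le\Psi_G(y')<\Psi_{G'}(y')=W(G')$. $\square$

## References

Statement numbers in [8] and [13] refer to the arXiv versions.

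[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79 (1997), 133–160.

[2] D. Bienstock, A. Del Pia and R. Hildebrand. Complexity, exactness, and rationality in polynomial optimization. arXiv:2011.08347.

[3] L. Chen and Y. Gu. On the null space constant for $l_p$ minimization. arXiv:1503.00426.

[4] S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Appl. Comput. Harmon. Anal.* 26 (2009), 395–407.

[5] G. M. Fung and O. L. Mangasarian. Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. *J. Optim. Theory Appl.* 151 (2011), 1–10.

[6] O. Hanner. On the uniform convexity of $L^p$ and $l^p$. *Ark. Mat.* 3 (1956), 239–244.

[7] D. Hilbert. Beweis für die Darstellbarkeit der ganzen Zahlen durch eine feste Anzahl $n$-ter Potenzen (Waringsches Problem). *Math. Ann.* 67 (1909), 281–300.

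[8] G. Jeronimo, D. Perrucci and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* 23 (2013), 241–255. arXiv:1112.0544.

[9] J. Peng, S. Yue and H. Li. NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing. arXiv:1501.02018.

[10] L. Slot, D. Steurer and M. Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440.

[11] M. Waldschmidt. *Diophantine Approximation on Linear Algebraic Groups.* Springer, 2000.

[12] C. Wang, S. Yue and J. Peng. When is $P$ such that $l_0$-minimization equals to $l_p$-minimization. arXiv:1511.07628.

[13] L. Yang, X. Chen and S. Xiang. Sparse solutions of a class of constrained optimization problems. arXiv:1907.00880.

[14] G. You, Z.-H. Huang and Y. Wang. The sparsest solution of the union of finite polytopes via its nonconvex relaxation. *Math. Methods Oper. Res.* 89 (2019), 485–507.
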